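# Scaling Crowdsourcing Payments Truthfully at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Reputation schemes withhold pay from spammers without ever charging a worker. They cost good workers a probation period, and a worker who plans ahead may be able to game them. We determine how short probation can be when gaming must be unprofitable. In our model, tasks are i.i.d. and a worker reports one of $C$ labels. Her reports are compared with undisclosed reference answers from a finite set, whose joint distribution $U$ with her signals is unknown. Payments lie in $[0,1]$, and a worker below a given quality standard may earn at most $\varepsilon$ in expectation over her lifetime.

We construct a scheme, TrueBoost, under which honest reporting is exactly optimal among all adaptive strategies. Let $J(U)$ be the relative entropy from $U$ to the nearest distribution that is substandard or has rank below $C$. If $J(U)>0$, an honest worker forgoes $(1+o(1))\ln(1/\varepsilon)/J(U)$ in expected total pay as $\varepsilon\to0$. No truthful scheme has a smaller leading constant at any $U$. To first order, truthfulness is therefore free for binary questions, while with $C$ labels it can lengthen probation by a factor $\frac12C\log_2C$. The construction is asymptotic and its constants are large.

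## Introduction

A requester who buys labels from a crowd would like to pay careful workers in full and spammers not at all. Rules that compare a worker's answers with gold labels or with her peers can be *proper*, meaning that honest answers maximize expected pay (Miller, Resnick, and Zeckhauser 2005; Dasgupta and Ghosh 2013; Shnayder et al. 2016). When payments cannot be negative, however, lucky guesses cannot be offset by fines, and spamming becomes a steady source of income.

With gold tasks, the multiplicative rule of (Shah and Zhou 2015) makes this income very small. It pays nothing after a single error, which is harsh when the comparison is noisy. PropeRBoost (Radanovic and Faltings 2016), building on (Resnick and Sami 2007), instead scales each payment by a reputation. For binary tasks and an estimator of known accuracy, it can hold a spammer's lifetime income to $\varepsilon$ while a good worker forgoes $O(\ln(1/\varepsilon))$. Its authors note that the guarantee for good workers leaves manipulation unexamined. Lifetime pay is a nonlinear function of past scores, so it need not inherit their properness.

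A separate line of work obtains exact properness without knowledge of the signal distribution. The determinant mechanism of (Kong 2020) achieves it with finitely many tasks. Against honest peers, it does so even if a worker coordinates her answers across tasks (Frongillo 2026). Volume mutual information gives further mechanisms (Kong 2022), and (Aznag et al. 2026; Kong 2026) identify algebraic constraints on all of them. This work sets a spammer's expected pay to zero by allowing negative payments. Rounding scores into independent coins makes properness survive monotone aggregation, at a cost in statistical efficiency (Zhang et al. 2025). Optimal statistical rates, in turn, are known when nobody manipulates the data (Hoeffding 1965; Ram and Ramdas 2026).

This leaves the basic question about boosting open. How quickly can non-negative payments separate good workers from spammers, if the whole scheme must be proper?

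**Contribution:** We answer this question to first order for i.i.d. tasks, finite answer sets and undisclosed reference answers. The requester names a set $\mathcal N$ of unacceptable distributions, subject to closure conditions given below. We show that the least possible loss of an honest worker is

$$(1+o(1))\frac{\ln(1/\varepsilon)}{J(U)},\qquad J(U)=\min\{\mathrm{KL}(U\|V): V\in\mathcal N\text{ or }\operatorname{rank}V<C\},$$

whenever $J(U)>0$. One reputation rule attains this for all $U$ at once. Under that rule, honesty is optimal for every horizon and every increasing utility of payments.

The lower bound combines the rank obstruction of (Kong 2026) with a standard change of measure. Our main work is to show that rank is the *only* obstruction. We start from a test with the optimal error exponent, make the gains from manipulating it exponentially small, and then cancel those gains exactly while keeping payments in $[0,1]$.

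## Preliminaries

On task $t=1,2,\dots$ a worker observes a signal $X_t\in[C]=\{1,\dots,C\}$ and submits a report $r_t\in[C]$. The mechanism then obtains a *reference answer* $Y_t\in[D]$, where $C,D\ge2$. It may be a gold label, a trusted measurement or the answers of honest peers. The pairs $(X_t,Y_t)$ are i.i.d. with an unknown distribution $U$, viewed as a $C\times D$ matrix. We write $P$ for the matrix whose row $P_a$ is the distribution of $Y_t$ given $X_t=a$.

Before task $t$, the mechanism publishes a scale $\sigma_t\in[0,1]$, which is a randomized function of earlier reports and references. The base payment is $1$, so the worker receives $\sigma_t$. She does not see the references. Her *strategy* is any randomized rule based on the signals and scales she has seen, and she is *honest* if $r_t=X_t$ throughout. We write $\Pr_U$ and $\mathbb E_U$ for probability and expectation under honesty.

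A *channel* $S$ is a random map from $[C]$ to $[C]$, and $S\circ U$ is the distribution of $(S(X),Y)$. A *relabeling* is a permutation of $[C]$.

### Objective

A *quality standard* is a closed set $\mathcal N$ of distributions that contains all product distributions and is closed under channels. We also require its strictly positive members to be dense in it. The product distributions alone form a standard that rejects only spammers. Another standard is $\{V:I(X;Y)\le\iota\}$, where $I$ is mutual information. We fix $\mathcal N$ from now on.

- A mechanism is *proper* if, for every $U$ and $T$, honesty maximizes $\mathbb E\sum_{t\le T}\sigma_t$ over all strategies.
- It is *$\varepsilon$-safe* if $\mathbb E\sum_{t\ge1}\sigma_t\le\varepsilon$ for every $U\in\mathcal N$ and every strategy.
- Its *shortfall* at $U$ is $L(U)=\mathbb E_U\sum_{t\ge1}(1-\sigma_t)$.

We want to minimize the shortfall among proper, $\varepsilon$-safe mechanisms.

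### Performance Metric

Let $\mathcal N^*=\mathcal N\cup\{V:\operatorname{rank}V<C\}$ and $J(U)=\min_{V\in\mathcal N^*}\mathrm{KL}(U\|V)$.

**Lemma 1.** *$J$ is continuous, takes values in $[0,\ln C]$, vanishes exactly on $\mathcal N^*$, and satisfies $J(S\circ U)\le J(U)$.*

*Proof.* The set $\mathcal N^*$ is compact and closed under channels. Its strictly positive members are dense, because adding a little noise to each coordinate cannot increase rank. So $J$ is the infimum of the continuous functions $\mathrm{KL}(\cdot\|V)$ over positive $V\in\mathcal N^*$, and is upper semicontinuous. It is lower semicontinuous because $\mathrm{KL}$ is jointly so and $\mathcal N^*$ is compact. The other claims follow from the data processing inequality and from $J(U)\le I(X;Y)$. □

We use the following standard facts.

- On an alphabet of size $A$, there are at most $(n+1)^A$ empirical distributions of $n$ samples. Under $V$, a given one, $Q$, occurs with probability at most $e^{-n\mathrm{KL}(Q\|V)}$, and at least $(n+1)^{-A}$ if $Q=V$ (Csiszár and Körner 2011).
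- If $H$ counts the successes in $h$ draws without replacement from a population with success fraction $p$, then $\mathbb Ez^H\le(1-p+pz)^h$ for $z>0$ (Hoeffding 1963, Theorem 4).

## Score Function

A *test* on $n$ tasks is a randomized function of their reports and references. For $x,r\in[C]^n$, let $\Pr_{x,r}$ denote probability when the reports are $r$ and the references are independent with $Y_i\sim P_{x_i}$. A test with real output $Z$ is *proper* if

$$\Pr\nolimits_{x,r}(Z\ge z)\le\Pr\nolimits_{x,x}(Z\ge z)\qquad\text{for all }P,x,r,z.$$

This section proves the following.

**Proposition 1.** *For every $\eta>0$ there are $n$ and a proper test on $n$ tasks, with output $score\in[-1,\ln C]$, such that*

$$\mathbb E_U(score)\ge J(U)-\eta\ \text{ for all }U,\qquad \mathbb E_V(e^{n\cdot score})\le\tfrac12\ \text{ for all }V\in\mathcal N^*.$$

The two inequalities alone are easy: evaluate $J$ at the empirical distribution and subtract a small constant. To obtain properness as well, we use three components.

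- A *gate* checks a claimed value of $J$ with a nearly optimal error exponent.
- A small, proper *pilot* chooses which claim is checked.
- A *repair coin* penalizes each lie by more than the lie can gain at the gate.

The tests we assemble are unaffected by relabeling all reports, so we only need to consider $r$ that is not a relabeling of $x$. The letters $c,K$ denote positive constants that may change between lines. They may depend on parameters fixed before $n$, but never on $n,x,r,P$ or $U$. Terms $o(n)$ are uniform in the same sense.

### Exact Coins

A *coin* is a test that succeeds or fails. For a coin, or any function $f$ of finitely many tasks, $\hat f(V)$ denotes its mean under $\Pr_V$. This is a polynomial in $V$. Define

$$d(x,P)=\begin{cases}\det(PP^\top)&\text{if every signal occurs at least twice in }x,\\0&\text{otherwise.}\end{cases}$$

A coin is *exact*, with *null value* $\beta$, if for some $K$

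$$|\Pr\nolimits_{x,r}(\text{success})-\beta|\le K\,d(x,P)\qquad\text{for all }P,x,r.$$

Our first example adapts (Kong 2020; Frongillo 2026). For a sequence $z$ of length $2C$, let

$$\chi(z)=\det(\mathbb 1_{z_i=z_{C+j}})_{i,j\le C}\in\{-1,0,1\},$$

and put $\Delta=\chi(r)\chi(Y)$. Each term of $\chi(Y)$ is a product of independent factors. Hence

$$\mathbb E_{x,r}\Delta=\chi(r)\chi(x)\det(PP^\top),\qquad \hat\Delta(V)=(C!)^2\det(VV^\top).\tag{1}$$

The *determinant coin* succeeds with probability $(1+\Delta)/2$. By (1) it is proper, and it is exact with null value $\frac12$.

Suppose it is tossed on a random ordered sample of $2C$ out of $n$ tasks, and $r$ is not a relabeling of $x$. Then

$$\Pr\nolimits_{x,x}(\text{success})-\Pr\nolimits_{x,r}(\text{success})\ge \frac{d(x,P)}{2n^{2C}}.\tag{2}$$

Indeed, if $d(x,P)>0$, two tasks with different signals must share a report. Some sample has both in its first half and has $\chi(x)\ne0$. On that sample, $\chi(r)=0$.

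The determinant coin carries little information. The next coin need not be proper, but it is exact and has a nearly optimal exponent.

**Lemma 2.** *For all $E,\eta>0$ and $\theta\in(0,1)$, there is an exact coin $g$ on some number $k\ge1/\theta$ of tasks, unaffected by relabeling, such that:*

1. *its null value is at most $e^{-kE}$, and $\hat g\le e^{-kE}$ on $\mathcal N^*$;*
2. *$\hat g(U)\le\theta$ if $J(U)\le E$, and $\hat g(U)\ge1-\theta$ if $J(U)\ge E+\eta$;*
3. *on every input it succeeds with probability at least some $\gamma>0$.*

*Proof.* Choose $0<u\le\theta/10$ with $(1-2u)(E+\eta/3)>E$. On $k_0$ tasks, let $f$ indicate that the empirical distribution has $J\ge E+\eta/2$. Put $b=e^{-k_0(E+\eta/3)}$. By Lemma 1 and the facts on empirical distributions, for large $k_0$,

$$\hat f\le b/2\text{ on }\mathcal N^*,\qquad \hat f\le u\text{ if }J\le E,\qquad \hat f\ge1-u\text{ if }J\ge E+\eta.$$

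We also take $k_0$ so large that $b\le u$ and $(1-2u)(E+\eta/3)>E+(\ln2)/k_0$.

*A polynomial correction.* Let $p_0=(\hat f-3b/4)/\hat\Delta$ where $\hat f>3b/4$, and $p_0=0$ elsewhere. This function is continuous, since $\hat\Delta$ vanishes only on $\mathcal N^*$. Moreover, $\hat\Delta p_0-\hat f+b$ lies in $[b/4,b]$. By the Weierstrass theorem there is a polynomial $p$ such that

$$h=\hat\Delta\,p-\hat f+b\in(0,2b)\quad\text{on all distributions.}$$

Average an unbiased estimator of $h$ over all orderings of $k_1$ tasks. The result differs by $O(1/k_1)$ from $h$ at the empirical distribution. So for some $k_1\ge2C+\deg p$, there is a function $H$ of $k_1$ tasks with $0\le H\le2b$ and $\hat H=h$.

*Betting.* Let $k=mk_0+k_1$ with $m$ large, and let $\alpha=e^{-kE}/6$. Compute $f_1,\dots,f_m$ and $H$ on disjoint tasks. We bet on the $f_j$ in the manner of (Kelly 1956), with a limit on the total stake:

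$$W_0=\alpha,\qquad A_j=\min\Big\{\frac{W_{j-1}}{2b},\ 1-\sum_{i<j}A_i\Big\},\qquad W_j=W_{j-1}+A_j(f_j-b).$$

Then $A=\sum_jA_j\in[0,1]$ and $0<W_m\le1+\alpha$. Let $g$ succeed with probability

$$(\alpha+W_m+AH)/\kappa,\qquad\kappa=1+2\alpha+2b.$$

This number lies in $[\alpha/\kappa,1]$, which gives property 3. Each stake depends only on earlier bets, so $\hat W_m=\alpha+(\hat f-b)\hat A$. Therefore

$$\kappa\,\hat g=2\alpha+(\hat f-b+h)\hat A=2\alpha+\hat\Delta\,p\,\hat A.\tag{3}$$

*Properties 1 and 2.* On $\mathcal N^*$, the inequality $\hat W_m\ge0$ gives $\hat A\le2\alpha/b$. Hence $\hat g\le2\alpha+2b\hat A\le6\alpha=e^{-kE}$. If $J\le E$, then $\hat g\le2\alpha+u+b\le\theta$ once $\alpha\le u$.

If $J\ge E+\eta$, at least $(1-2u)m$ bets win, with probability tending uniformly to $1$ as $m\to\infty$. Suppose that this happens and $A<1$. Then the limit on stakes never applied, so

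$$W_m\ge\alpha\,2^{-m}b^{-(1-2u)m}.$$

The right side tends to infinity by the choice of $k_0$, contradicting $W_m\le2$. So $\hat A\ge1-u$ for large $m$, and $\hat g\ge(1-2u)(1-u)/(1+4u)\ge1-\theta$.

*Exactness.* Let $g$ first shuffle its tasks. Two functions with the same mean under every $V$ have the same average over orderings, because multinomial probabilities are linearly independent functions of $V$. By (3), the shuffled coin thus succeeds with probability equal to the average over orderings of $(2\alpha+\Delta\,p^*A)/\kappa$. Here $p^*$ is an unbiased estimator of $p$, and the three factors use disjoint tasks.

For each ordering these factors are bounded and independent under $\Pr_{x,r}$. By (1), $g$ is exact with null value $2\alpha/\kappa$. Finally, let $g$ begin with a uniformly random relabeling. This preserves all the stated properties. □

The use of power polynomials in this proof follows the viewpoint of (McCormack 2025).

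### Gates

Fix $E,\eta>0$ and put $E'=E+\eta/2$. Choose $\theta\in(0,\frac1{10})$ with $(1-5\theta)E'-2\theta>E$, and take $g$ from Lemma 2 with parameters $E',\eta/2,\theta$.

Given $n$ tasks, the *$(E,\eta)$-gate* tosses $B=\lfloor(1-\theta)n/k\rfloor$ copies of $g$ on random disjoint sets of tasks. It opens *strictly* if at least $(1-2\theta)B$ of them succeed, and *loosely* if at least $(1-3\theta)B$ do.

Let $\bar\beta=e^{-kE'}$, which is below $\frac12$ because $kE'\ge E'/\theta>2$. Since $B\le\theta n$, the choice of $\theta$ gives, for large $n$,

$$\tau_n:=2^B(2\bar\beta)^{(1-4\theta)B}\le e^{-n(E+c)}.\tag{4}$$

A union bound and Hoeffding's inequality give

$$\begin{aligned}
\Pr\nolimits_U(\text{opens loosely})&\le\tau_n&&\text{if }U\in\mathcal N^*,\\
\Pr\nolimits_U(\text{opens loosely})&\le e^{-cn}&&\text{if }J(U)\le E,\\
\Pr\nolimits_U(\text{opens strictly})&\ge1-e^{-cn}&&\text{if }J(U)\ge E+\eta.
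\end{aligned}\tag{5}$$

Call $(x,P)$ *$\delta$-degenerate* if $\det(PP^\top)\le\delta$ or some signal occurs at most $\delta n$ times in $x$. In this case the reports have very little effect on a gate.

**Lemma 3.** *Let $\delta>0$ be small enough in terms of the gate, and let $n$ be large. Toss at most $n$ exact coins from a fixed finite list on prescribed disjoint sets of tasks, including the $B$ coins of the gate. Let $\mathcal E$ be an event determined by their outcomes, and let $\Pr_0(\mathcal E)$ be its probability when the coins succeed independently with their null values. Then*

$$|\Pr\nolimits_{x,r}(\mathcal E)-\Pr\nolimits_0(\mathcal E)|\le Kn\,d(x,P).$$

*If $(x,P)$ is $\delta$-degenerate and $\mathcal E$ implies that the gate opens loosely, the bound improves to $Kn\,\tau_n\,d(x,P)$.*

*Proof.* The coins are independent. Replace their success probabilities by their null values one at a time. Each replacement changes the probability of $\mathcal E$ by at most $Kd(x,P)$ times the probability that the coin is pivotal. This proves the first bound.

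For the second bound, a coin can be pivotal only if at least $(1-3\theta)B-1$ other gate coins succeed. We claim that all but $\delta n$ gate coins have success probability at most $2\bar\beta$. If $\det(PP^\top)\le\delta$, this holds for all of them by exactness. If some signal is rare, every coin whose tasks miss that signal succeeds with its null value.

Take $\delta$ so small that $\delta n+1\le\theta B$. Then at least $(1-4\theta)B$ coins with success probability at most $2\bar\beta$ must succeed. This has probability at most $\tau_n$. □

### Repair Coins

The next step averages over a uniformly random channel. This idea comes from volume mutual information (Kong 2022). We need a version that applies to arbitrary report vectors.

Given $x,r\in[C]^N$, draw a channel whose $C$ output distributions are independent and uniform on the simplex. Pass each $r_i$ through it independently to obtain $z_i$. Let $\nu_r$ be the distribution of the table $M_{ab}=\#\{i:x_i=a,\ z_i=b\}$.

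**Lemma 4.** *Pointwise, $\nu_r\le(N+1)^{C^2}\nu_x$. If $r$ differs from $x$ in $t$ places and every signal occurs at least $\mu\ge\max\{2t,1\}$ times, then $\nu_r\le e^{4C^2t^2/\mu}\,\nu_x$.*

*Proof.* Let $N_a$ count signal $a$. A multinomial with a uniform prior is uniform on count vectors. So $\nu_x$ is uniform on the tables with row sums $N_a$, and the first claim follows.

The table of the tasks with $r_i=x_i$ is likewise uniform. Each of its values has probability at most $(\mu/(\mu-t))^{C^2}\nu_x(M)$. Fix $M$ and fix outputs $z_i$ for the $t$ misreported tasks. Together they determine the table of the other tasks, which is entrywise at most $M$. Given that table, Laplace's rule of succession bounds the probability of these $t$ outputs by

$$\prod_{i:\,r_i\ne x_i}\frac{M_{r_iz_i}+t}{N_{r_i}-t}.$$

Summing over the outputs gives

$$\frac{\nu_r(M)}{\nu_x(M)}\le\Big(\frac{\mu}{\mu-t}\Big)^{C^2}\Big(\frac{\mu+Ct}{\mu-t}\Big)^{t}\le e^{4C^2t^2/\mu}.\qquad\square$$

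Let $\ell=\lceil n^{3/4}\rceil$. For large $n$, the *audit* on $n$ tasks proceeds as follows.

1. Shuffle the tasks, and toss determinant coins on the first $\ell$ groups of $2C$ tasks.
2. Pass the remaining reports through a random channel as in Lemma 4.
3. Toss the $B$ coins of the $(E,\eta)$-gate on random disjoint sets of these remaining tasks.

The audit succeeds if all the determinant coins succeed and the gate opens loosely.

The *$(E,\eta)$-repair coin* $R$ runs the audit with probability $\frac12$. With probability $\frac12e^{-nE}$ it tosses one determinant coin on random tasks. Otherwise it fails.

**Lemma 5.** *For every small enough $\delta>0$ and all large $n$, the coin $R$ is exact and proper. If $r$ is not a relabeling of $x$, then*

$$\Pr\nolimits_{x,x}(R)-\Pr\nolimits_{x,r}(R)\ge
\begin{cases}e^{-nE-o(n)}\,d(x,P)&\text{if }(x,P)\text{ is }\delta\text{-degenerate},\\[2pt]
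e^{-o(n)}\max_{r'}\Pr_{x,r'}(\text{opens loosely})&\text{otherwise.}\end{cases}\tag{6}$$

*The last probability refers to the gate run directly on the $n$ tasks. Moreover:*

- *$\hat R\le e^{-nE}$ on $\mathcal N^*$;*
- *$\hat R\le e^{-cn}$ where $J\le E$;*
- *$\hat R\ge e^{-o(n)}$ where $J\ge E+\eta$.*

*Proof.* Condition on the choice of tasks and on the outputs of the channel, and apply Lemma 3. Its first bound shows that $R$ is exact. In the degenerate case, its second bound shows that a lie gains at most $2Kn\tau_nd(x,P)$ in the audit. The single determinant coin costs the liar at least $e^{-nE}d(x,P)/(4n^{2C})$ by (2). With (4), this proves the first line of (6).

Under honesty each determinant coin succeeds with probability at least $\frac12$. For fixed $P$, the chance that the gate opens depends on the remaining tasks only through their table $M$. Under honesty every possible table has probability at least $(n+1)^{-C^2}$. So for every $x$ and $r'$,

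$$\Pr\nolimits_{x,x}(\text{audit})\ge2^{-\ell}(n+1)^{-C^2}\Pr\nolimits_{x,r'}(\text{opens loosely}).\tag{7}$$

The second line of (6) will follow from (7) and the claim that, in the non-degenerate case,

$$\Pr\nolimits_{x,r}(\text{audit})\le(1-1/n)\Pr\nolimits_{x,x}(\text{audit}).\tag{8}$$

To prove (8), relabel $r$ so that the number $t\ge1$ of places where it differs from $x$ is minimal. Call the tasks with signal $a$ *class $a$*.

*Two classes share a report.* We find classes $a\ne a'$ and a label $v$ such that $v$ is reported on a fraction at least $t/(C^2n)$ of class $a$ and at least $1/C$ of class $a'$. Assign to each class a most frequent report. If two classes get the same one, take those classes and that report. Otherwise the assignment is a relabeling, so at least $t$ reports disagree with it. At least $t/C^2$ of these have the same class $a$ and the same label $v$, and $v$ is assigned to another class $a'$.

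*Many groups can expose this.* Let $w(\omega)>0$ be the honest success probability of the audit, given the initial shuffle $\omega$. It depends only on the sequence of signals along $\omega$.

Exchanging two tasks in $\omega$ affects at most two determinant coins, each by a factor of at most $2$. It also replaces at most one remaining task, which affects at most one gate coin. The probability that the gate opens is affine in that coin's success probability, with non-negative coefficients, and that success probability lies in $[\gamma,1]$. So the exchange changes $w$ by a factor of at most $4/\gamma$.

Let $\Pr^*$ give $\omega$ probability proportional to $w(\omega)$. By the exchange bound, given any initial segment of $\omega$, each unused task comes next with probability at least $\gamma/(4n)$.

Call a group *complete* if its signals are $1,\dots,C,1,\dots,C$. While the $\ell$ groups are being filled, every class has at least $\delta n/2$ unused tasks. So each group is complete with conditional probability at least $p_1=(\gamma\delta/8)^{2C}$. Under $\Pr^*$, the number $G$ of complete groups therefore stochastically dominates $\mathrm{Bin}(\ell,p_1)$.

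Call a complete group *spoiled* if, in its first half, the tasks of classes $a$ and $a'$ both have report $v$. By (1), spoiling multiplies the group's success probability by at most $1/(1+\delta)\le1-\delta/2$. No other group gains from the lie.

Given the sequence of signals, $\Pr^*$ orders the tasks within the classes uniformly and independently. Apply the bound for sampling without replacement, first to class $a'$ and then to class $a$. This gives

$$\mathbb E^*(1-\delta/2)^{\#\text{spoiled}}\le\mathbb E^*\Big(1-\frac{\delta t}{2C^3n}\Big)^{G}\le\Big(1-\frac{p_1\delta t}{2C^3n}\Big)^{\ell}\le e^{-ctn^{-1/4}}.$$

*The gate cannot make up the loss.* For each $\omega$, Lemma 4 shows that the lie multiplies the chance of opening the gate by at most $(n+1)^{C^2}$. If $t\le n^{1/3}$, the factor is at most $e^{Kt^2/n}$. Hence

$$\frac{\Pr_{x,r}(\text{audit})}{\Pr_{x,x}(\text{audit})}\le
\begin{cases}\exp(Ktn^{-2/3}-ctn^{-1/4})&\text{if }t\le n^{1/3},\\ (n+1)^{C^2}\exp(-cn^{1/12})&\text{if }t>n^{1/3}.\end{cases}$$

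Both bounds are below $1-1/n$ for large $n$. This proves (8), hence (6) and properness.

Finally, given the channel $S$, an honest worker feeds the gate i.i.d. samples from $S\circ U$. The upper bounds on $\hat R$ follow from (4), (5) and Lemma 1. The lower bound follows from (5) by taking $r'=x$ in (7) and averaging over $x$. □

Fixing one large $n$ in Lemma 5 gives an exact, proper coin of constant size. Its honest success probabilities on $\{J\le E\}$ and on $\{J\ge E+\eta\}$ lie on opposite sides of a fixed gap. We call it the *$(E,\eta)$-separator*.

### Assembling the Score

*Proof of Proposition 1.* Take $\eta<\frac12$ and $m=\lceil(\ln C)/\eta\rceil$, and let $E_i=i\eta$ for $i=1,\dots,m$. Gate $i$ and repair coin $R_i$ have parameters $(E_i,\eta)$ and operate on $n$ tasks. We write $\theta_i$ and $B_i$ for the parameters of gate $i$. Fix $\delta$ small enough for all of them. Fix $\zeta>0$ such that $\zeta n\le\theta_iB_i$ for all $i$ and all large $n$.

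The *pilot* draws $\lfloor\zeta n\rfloor$ random tasks and splits them into $m$ nearly equal parts. On part $i$ it tosses as many disjoint $(E_i+\eta,\eta)$-separators as fit. It raises *flag $i$* if their success frequency exceeds the midpoint of the gap. By Hoeffding's inequality,

$$\begin{aligned}\Pr\nolimits_U(\text{flag }i)&\le e^{-cn}&&\text{if }J(U)\le E_i+\eta,\\ \Pr\nolimits_U(\text{flag }i)&\ge1-e^{-cn}&&\text{if }J(U)\ge E_i+2\eta.\end{aligned}\tag{9}$$

Let $\Lambda$ be the largest raised flag, or $0$ if there is none. Given the choice of tasks, $\Lambda$ is an increasing function of independent proper coins. So $\Lambda$ is proper.

The test computes a level $Z$ in one of two ways.

- With probability $1-\eta$, it runs the pilot and, if $\Lambda\ge1$, runs gate $\Lambda$ on tasks outside the pilot. It sets $Z=Z_0$, where $Z_0=\Lambda$ if that gate opens strictly and $Z_0=0$ otherwise.
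- With probability $\eta/m$ for each $i$, it tosses $R_i$. It sets $Z=i$ on success and $Z=0$ on failure.

The output is $score=\eta(Z-1)$.

For every $U$ and $i$, either (5) makes failure of gate $i$ unlikely or (9) makes flag $i$ unlikely. Therefore

$$\Pr\nolimits_U(Z_0\ne\Lambda)\le e^{-cn}\qquad\text{for all }U.\tag{10}$$

*The two inequalities.* For $V\in\mathcal N^*$, (5) and Lemma 5 give $\Pr_V(Z=i)\le e^{-nE_i}$. So for large $n$,

$$\mathbb E_Ve^{n\cdot score}\le(m+1)e^{-n\eta}\le\tfrac12.$$

If $J(U)\ge3\eta$, then (9) and (10) give $Z\ge\lfloor J(U)/\eta\rfloor-2$ with probability at least $1-2\eta$. It follows that $\mathbb E_U(score)\ge J(U)-(4+2\ln C)\eta$. The same bound is immediate if $J(U)<3\eta$. Rescaling $\eta$ gives the stated form.

*Properness.* Fix a level $j\ge1$, and fix $P,x,r$ with $r$ not a relabeling of $x$. Let

$$\Gamma=\Pr\nolimits_{x,r}(Z_0\ge j)-\Pr\nolimits_{x,x}(Z_0\ge j).$$

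It suffices to show that

$$\Gamma\le\frac{\eta}{m}\sum_{i\ge j}\big(\Pr\nolimits_{x,x}(R_i)-\Pr\nolimits_{x,r}(R_i)\big).\tag{11}$$

Let $U_x$ be the distribution whose signal marginal is the empirical distribution of $x$ and whose conditional matrix is $P$. Our procedures treat the tasks symmetrically, so each event $\mathcal E$ below satisfies

$$\Pr\nolimits_{x,x}(\mathcal E)\le(n+1)^C\Pr\nolimits_{U_x}(\mathcal E).\tag{12}$$

*Case 1: $(x,P)$ is $\delta$-degenerate.* Separators are exact, and the event $Z_0=i$ implies that gate $i$ opens. Condition on the choice of tasks and apply Lemma 3 to each such event. With (4), we get

$$\Gamma\le Kn\,d(x,P)\sum_{i\ge j}e^{-n(E_i+c)}.$$

The first line of (6) now gives (11).

*Case 2: $(x,P)$ is not degenerate and $J(U_x)\ge E_j+\eta$.* Since $Z_0\le\Lambda$ and $\Lambda$ is proper, (10) and (12) give

$$\Gamma\le\Pr\nolimits_{x,x}(\Lambda\ge j)-\Pr\nolimits_{x,x}(Z_0\ge j)\le e^{-cn}.$$

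By (5) and (12), gate $j$ opens with probability at least $\frac12$ under $\Pr_{x,x}$. By (6), the right side of (11) is then at least $e^{-o(n)}$.

*Case 3: $(x,P)$ is not degenerate and $J(U_x)<E_j+\eta$.* Properness of $\Lambda$, together with (9) and (12), gives $\Pr_{x,r}(\Lambda\ge j)\le e^{-cn}$. We claim that for every $i$,

$$\Pr\nolimits_{x,r}(Z_0=i)\le\Pr\nolimits_{x,r}(\Lambda=i)\cdot\Pr\nolimits_{x,r}(\text{gate }i\text{ opens loosely}).\tag{13}$$

To see this, first run gate $i$ on a random sample from all $n$ tasks. Independently, run the pilot with its own sample and its own independent draws of the references. Replace every gate task that lies in the pilot by a random unused task outside the pilot, with a fresh reference. Then toss the affected gate coins again.

There are enough unused tasks, because the gate uses at most $(1-\theta_i)n$ tasks and the pilot at most $\theta_in$. By symmetry, the modified gate uses a uniform sample of the tasks outside the pilot. So the pilot and the modified gate have the joint distribution used in the test.

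At most $\zeta n\le\theta_iB_i$ coins were tossed again. If the modified gate opens strictly, the original gate therefore opened loosely. The original gate is independent of the pilot, which proves (13).

Summing (13) over $i\ge j$ gives

$$\Gamma\le e^{-cn}\sum_{i\ge j}\Pr\nolimits_{x,r}(\text{gate }i\text{ opens loosely}).$$

The second line of (6) gives (11).

All constants are uniform in $P,x,r$. So a single large $n$ works in all three cases. □

## TrueBoost

We now use these scores in a multiplicative reputation, with the same map from reputation to scale as in PropeRBoost.

Let $\mathcal T_k$ be the test of Proposition 1 for $\eta=1/k$, and let $n_k$ be its number of tasks. Time is divided into stages. Stage $j$ uses $\mathcal T_{k(j)}$, where $k(j)$ is the largest $k\le j$ with $n_k\le n_1\sqrt j$. Thus $k(j)\to\infty$, and the stage has length $\lambda_j=n_{k(j)}\le n_1\sqrt j$.

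**Algorithm 1: TrueBoost**

```
Data: spam budget ε > 0
begin
    ρ = ε / (4·n_1);
    for j = 1, 2, ... do
        Publish σ = ρ / (1 + ρ) for the next λ_j tasks;
        Collect their reports and pay σ for each;
        Apply test T_k(j) to these tasks to obtain score_j;
        ρ = ρ · exp(λ_j · score_j);
```

We write $\rho_j$ for the reputation after stage $j$. The budget $\varepsilon$ enters only through $\rho_0$.

### Property 1: Honesty Against All Strategies

**Theorem 1.** *For every $U$ and every strategy, the scales under that strategy can be coupled with the scales under honesty so that the honest scale is at least as large at every time. In particular, TrueBoost is proper. This remains true if the worker sees all signals of a stage before answering.*

*Proof.* Condition on the history before stage $j$, on the signals $x$ of the stage, and on the worker's random choices. She sees nothing that depends on the references of the stage until it ends. So her reports form a fixed vector $r$, and $score_j$ is distributed as under $\Pr_{x,r}$.

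Apply Proposition 1 and average over $x$. Given any history, $score_j$ is stochastically dominated by the honest score. Honest scores are independent across stages, so we can couple the two score sequences one stage at a time. Every scale is increasing in all earlier scores. □

Honesty is therefore optimal whatever the worker's exit time, discount factor or attitude to risk. In particular, she cannot raise her pay by guessing when her reputation is high. If workers serve as each other's references, honesty by all is an equilibrium.

### Property 2: Bounded Income for Low Quality Work

**Theorem 2.** *If $U\in\mathcal N^*$, every strategy earns at most $\varepsilon$ in expectation. In particular, TrueBoost is $\varepsilon$-safe.*

*Proof.* The domination in the previous proof and Proposition 1 give $\mathbb E(e^{\lambda_j score_j}\mid\text{history})\le\frac12$. Hence $\mathbb E\rho_j\le2^{-j}\rho_0$. The scale never exceeds the reputation, so

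$$\mathbb E\sum_{t\ge1}\sigma_t\le\sum_{j\ge1}n_1\,j\,2^{1-j}\rho_0=4n_1\rho_0=\varepsilon.\qquad\square$$

### Property 3: Short Probation

**Theorem 3.** *If $U\notin\mathcal N^*$, the shortfall of TrueBoost is finite for every $\varepsilon>0$, and*

$$\limsup_{\varepsilon\to0}\frac{L(U)}{\ln(1/\varepsilon)}\le\frac1{J(U)}.$$

*Proof.* Fix $0<a<J(U)$ and let $t_j=\lambda_1+\dots+\lambda_j$. Since $k(j)\to\infty$, the sum

$$\ln(\rho_j/\rho_0)=\sum_{i\le j}\lambda_i\,score_i$$

has mean at least $t_j(J(U)-o(1))$. Its terms are independent, $\sum_{i\le j}\lambda_i^2\le n_1\sqrt j\,t_j$, and $t_j\ge j$. For large $j$, Hoeffding's inequality gives

$$\Pr\nolimits_U(\rho_j<\rho_0e^{at_j})\le e^{-c\sqrt j}.$$

The series $\sum_j\lambda_{j+1}e^{-c\sqrt j}$ converges. So these events contribute at most a constant to the shortfall, and this constant does not depend on $\varepsilon$.

If task $t$ lies in stage $j+1$, then $t_j\ge t-n_1\sqrt t$ and $1-\sigma_t\le\min\{1,1/\rho_j\}$. Therefore

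$$L(U)\le O(1)+\sum_{t\ge1}\min\big\{1,\ \rho_0^{-1}e^{-a(t-n_1\sqrt t)}\big\}=(1+o(1))\frac{\ln(1/\varepsilon)}{a}.$$

Let $a$ increase to $J(U)$. □

### Property 4: Optimality

The converse needs only a weak form of properness.

**Theorem 4.** *For each $\varepsilon>0$, take any $\varepsilon$-safe mechanism under which, for every distribution and horizon, honesty earns at least as much as applying a fixed channel independently to each signal. Then $L(U)=\infty$ for $U\in\mathcal N^*$. For every other $U$,*

$$\liminf_{\varepsilon\to0}\frac{L(U)}{\ln(1/\varepsilon)}\ge\frac1{J(U)}.$$

*Proof.* Fix $T$. The function $F(V)=\mathbb E_V\sum_{t\le T}\sigma_t$ is a polynomial with $F(S\circ V)\le F(V)$. Let $V^0$ have the column sums of $V$ and all its mass in the first row. It is a product distribution, so $F(V^0)\le\varepsilon$.

We first show that $F(V)=F(V^0)$ whenever $\operatorname{rank}V<C$. This fact is due to (Kong 2026), and we include a short proof.

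Let $W$ have last row zero and all other entries positive, and let $a<C$. Moving mass from cell $(a,y)$ to cell $(C,y)$ is undone by merging the two rows. So $(\partial_{Cy}-\partial_{ay})F(W)\ge0$. Moving a fraction of the whole row $a$ to row $C$ is a channel, so

$$\sum_yW_{ay}\,(\partial_{Cy}-\partial_{ay})F(W)\le0.$$

All these derivatives therefore vanish, and on such matrices $F$ depends only on the column sums. By continuity, $F(W)=F(W^0)$ for every $W$ with last row zero. The same value is taken at every $S\circ W$, because $F(W^0)\le F(S\circ W)\le F(W)$.

Now let $V$ have rank below $C$, marginals $\pi$ and $b$, and conditional rows $P_a$. The convex hull of the rows with $\pi_a>0$ has dimension at most $C-2$ and contains $b$ in its relative interior. It thus contains a simplex of the same dimension with $b$ in its relative interior. This simplex has at most $C-1$ vertices.

For small $s\ge0$, the conditional rows of $V_s=sV+(1-s)\pi b^\top$ lie in that simplex. Writing them as mixtures of the vertices expresses $V_s$ as $S\circ W$, where $W$ has last row zero. So the polynomial $s\mapsto F(V_s)$ equals $F(V^0)$ near $0$, and hence also at $s=1$.

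As $T$ was arbitrary, every $V\in\mathcal N^*$ has $\sum_t\mathbb E_V\sigma_t\le\varepsilon$. This proves the first claim.

For $U\notin\mathcal N^*$, let $V\in\mathcal N^*$ attain $J(U)$. Fix $\eta\in(0,\frac12)$ and let

$$t_0=\lfloor(1-2\eta)\ln(1/\varepsilon)/J(U)\rfloor.$$

Let $\Phi$ be the likelihood ratio of $U$ to $V$ on the first $t_0$ tasks. For every $t\le t_0$, the law of large numbers gives

$$\mathbb E_U\sigma_t\le\Pr\nolimits_U(\Phi>\varepsilon^{\eta-1})+\varepsilon^{\eta-1}\,\mathbb E_V\sigma_t\le o(1)+\varepsilon^\eta.$$

The bound does not depend on $t$, so $L(U)\ge(1-o(1))t_0$. Let $\eta\to0$. □

Theorems 3 and 4 match at every $U$. To first order, a requester thus gains nothing by tuning a proper mechanism to the kind of worker she expects.

## Examples

To measure the cost of properness, we compare with mechanisms that need only be safe. Let $J_0(U)=\min_{V\in\mathcal N}\mathrm{KL}(U\|V)$. The following benchmark is a routine consequence of the method of types.

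**Proposition 2.** *For $U\notin\mathcal N$, the least shortfall among all $\varepsilon$-safe mechanisms is $(1+o(1))\ln(1/\varepsilon)/J_0(U)$.*

*Proof.* The lower bound is the last step in the proof of Theorem 4, with $V\in\mathcal N$.

For the upper bound, use as score $J_0$ of the empirical distribution of reports and references, minus $\eta/2$. As in Lemma 1, $J_0$ is continuous. So for large $n$ the honest mean score is at least $J_0(U)-\eta$.

Let $V\in\mathcal N$ and consider any strategy. A given empirical distribution $Q$ of (signal, report, reference) has probability at most $e^{-n\mathrm{KL}(Q\|Q')}$. Here $Q'$ draws $(X,Y)$ from $V$ and draws the report from $Q$ conditioned on the signal $X$. Under $Q'$, the pair (report, reference) has its distribution in $\mathcal N$. By data processing,

$$\mathbb Ee^{n\cdot score}\le(n+1)^{C^2D}e^{-n\eta/2}\le\tfrac12$$

for large $n$. The calculations in Theorems 2 and 3 now apply. □

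The first-order cost of properness is therefore the factor $J_0(U)/J(U)$.

### Binary Tasks

For $C=2$, the distributions of rank below $C$ are the products. So $J=J_0$, and properness has no first-order cost under any quality standard.

This includes the model of (Radanovic and Faltings 2016) with a proficiency threshold $p_l$. Take $\mathcal N$ to consist of the products and all images under channels of the distribution of a worker with proficiency $p_l$. As in their paper, specifying this threshold requires the prior and the accuracy of the estimator. Rejecting only spammers requires neither.

One difference is forced by properness for every $U$. A good worker who always swaps the two labels is paid as a good worker.

### Tasks with Many Labels

Let $\mathcal N$ be the products and let $D=C$. Suppose that the labels are uniform and the worker always agrees with the reference. Then $J_0(U)=\ln C$.

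To compute $J(U)$, let $V$ be singular with $\mathrm{KL}(U\|V)<\infty$. Its conditional matrix $Q$ is singular with a positive diagonal, and

$$\mathrm{KL}(U\|V)\ge-\frac1C\sum_a\ln Q_{aa}.$$

Take $v\neq0$ with $Qv=0$, and let $a,a'$ index its two largest entries in absolute value. Then

$$Q_{aa}|v_a|\le(1-Q_{aa})|v_{a'}|,\qquad Q_{a'a'}|v_{a'}|\le(1-Q_{a'a'})|v_a|.$$

These inequalities force $Q_{aa}+Q_{a'a'}\le1$, so $\prod_aQ_{aa}\le\frac14$. Averaging two rows of $U$ attains this bound. Hence

$$J(U)=\frac{2\ln2}{C},\qquad\frac{J_0(U)}{J(U)}=\frac{C\log_2C}{2}.$$

In this example, more labels shorten probation when incentives are ignored and lengthen it when the scheme must be proper. With ten labels, properness costs a factor of about $16.6$.

## Conclusion

We have determined the optimal rate of proper payment boosting for i.i.d. tasks with finite answer sets and undisclosed references. Properness forces a mechanism to treat rank-deficient workers as spammers. To first order it costs nothing more, even against workers who coordinate their answers and react to published scales.

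The result has two main limitations. It concerns the reporting of signals that a worker already has. When effort is costly, she may still prefer to work only slightly above the standard. Also, the stages of TrueBoost are very long, so the theorem identifies a limit rather than a practical design. Finding short proper tests that come close to $J(U)$ is the natural next step.
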